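# Sharp Thresholds for Online Correlation Clustering with Proportional Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair online correlation clustering, nodes arrive one at a time, and every cluster that is not a singleton must respect a quota for each protected group. Balkanski, Chatzitheodorou and Maggiori (2025) obtained a constant competitive ratio with $O(\log n)$ cluster changes per node when the quotas may be exceeded by a factor $1+\rho$. We determine the best possible constant for disjoint groups with fixed proportions. Let $q$ be the size of the smallest set with these proportions. With exact fairness, every ratio above $q+1$ is achievable with $O(\log n)$ changes per node, and every ratio below $q+1$ forces some node to change $\Omega(n)$ times. With an arbitrarily small constant violation $\rho$, the same jump occurs at $q-1$. The upper bounds extend to all fixed rational quotas, for disjoint groups in the exact case and for overlapping groups in the relaxed case. The algorithms that approach the thresholds are deterministic and use exponential time. In polynomial time, any $\alpha$-approximation for ordinary correlation clustering yields exact fairness, logarithmic recourse and ratio $(\alpha+1)q-1+\epsilon$.

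**Keywords:** correlation clustering, fairness, recourse, competitive analysis

## 1. Introduction

When a clustering determines how people are treated, its cost is only one of several concerns. No protected group should be over-represented in a cluster, and no individual should be reassigned again and again as new data arrives. These two requirements interact. One arrival can push a cluster over a quota, and the cheapest repair may involve the same person every time.

We study this interaction in correlation clustering (Bansal et al., 2004), which asks for a partition of a graph with few edges between clusters and few non-edges inside them. Fair versions were introduced by Ahmadian et al. (2020) and Ahmadi et al. (2020). We use the model of Ahmadian and Negahbani (2023), where color $i$ may make up at most an $a_i$ fraction of each cluster that is not a singleton. A clustering is $\rho$-fair if it meets these quotas up to a factor $1+\rho$.

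For online arrivals, irrevocable decisions force a competitive ratio of $\Omega(n)$ (Mathieu et al., 2010). Cohen-Addad et al. (2022) showed that a constant ratio requires, and can be achieved with, $\Theta(\log n)$ recourse per node. Balkanski et al. (2025) added $\rho$-fairness while keeping a constant ratio and logarithmic recourse, and concluded that fairness is free in this sense. Their bound on the ratio is of order $\rho^{-4}(\min_i a_i)^{-5}$. Small ratios are known in neighboring models without fairness, such as edge updates (Cao et al., 2026) and online consensus clustering (Azgor et al., 2026). This leaves the following question.

*How close to the best fair clustering can we stay if every node is reassigned only a few times?*

We answer it for two standard kinds of quotas on disjoint colors. Quotas are *proportional with parameter $q$* if $a_i=p_i/q$, where $p_1,\dots,p_l$ are at least two positive integers with sum $q$ and greatest common divisor $1$. Thus $q$ is the size of a fairlet (Chierichetti et al., 2017), and $k$ equally represented groups have $q=k$. Quotas are *uniform with parameter $q\ge2$* if there are at least $q$ colors and every $a_i$ equals $1/q$.

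**Theorem** *Fix proportional or uniform quotas with parameter $q$ and a constant $c\ge1$. Allow unbounded computation.*

1. *The optimal recourse of a deterministic, exactly fair, $c$-competitive algorithm is $\Theta(\log n)$ if $c>q+1$, and $\Theta(n)$ if $c<q+1$.*
2. *The optimal recourse of a deterministic, $\rho$-fair, $c$-competitive algorithm is $\Theta(\log n)$ for every constant $\rho>0$ if $c>q-1$. It is $\Theta(n)$ for every small enough constant $\rho>0$ if $c<q-1$.*

For two equally represented groups, an arbitrarily small violation therefore allows ratio $1+\epsilon$, while exact fairness costs a factor of $3$. For $q\ge3$ there is a cost in both models. The lower bounds hold even if the input is known in advance, so knowledge of the future does not move either threshold.

For general rational quotas, the role of $q$ is played by the *leverage* $L$. This is the largest amount by which one node can enlarge the largest subset that meets the quotas. With recourse $O(\log n)$ we obtain the following ratios (Theorems 4 and 7).

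| Colors | Output | Computation | Ratio |
|---|---|---|---|
| disjoint | exactly fair | exponential | $L+1+\epsilon$ |
| overlapping | $\rho$-fair | exponential | $L-1+\epsilon$ |
| disjoint | exactly fair | polynomial | $(\alpha+1)L-1+\epsilon$ |
| overlapping | $\rho$-fair | polynomial | $(\alpha+1)L-1+\epsilon$ |

Here $\alpha$ is the ratio of any polynomial-time algorithm for ordinary correlation clustering. The randomized algorithm of Azizeddin and Kipouridis (2027) has expected ratio below $4/3$, which gives expected ratio $11/3+\epsilon$ for two equal groups. None of the ratios in the table depends on $\rho$. The constant in the recourse depends on $\epsilon$, $\rho$ and the quotas, and it is large. We do not determine the thresholds for all quota systems, for polynomial-time algorithms, or for ratios that hold only in expectation.

**Technical overview.** We maintain an internal *guide* clustering and output a fair subset of each guide cluster. The first ingredient is the objective that the guide minimizes. For exact fairness it ignores colors, and charges $L$ for a cut edge and $2$ for an internal non-edge. These weights balance the risk of admitting a node that makes a cluster unfair against the risk of omitting a node that the cluster needs. For $\rho$-fairness the objective includes a smoothed count of the pairs lost by trimming.

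The second ingredient is a stability theorem (Lemma 8). Local search with a small price on every changed pair keeps the guide nearly optimal. The total number of pair changes it ever makes is at most a constant times the current *unconstrained* optimum. This matters because the fair optimum is not monotone in time and can return to zero repeatedly.

The third ingredient turns this total bound into a bound for each node. A node that has been disturbed too often is temporarily kept as a singleton, and the stability theorem shows that all such nodes together cost little.

Several tools come from earlier work. The local move that extracts a set as a new cluster is from Cohen-Addad et al. (2024), and our candidate sets use the neighborhood agreement of Cohen-Addad et al. (2021). Lemma 11 is a relative of the preclustering lemmas of Cohen-Addad et al. (2023). Guo et al. (2020) used local search with a price on recourse for facility location. Chakraborty et al. (2025) approximate the offline fair problem by repairing a color-blind solution, and our polynomial-time ratio has the form of their composition bound. Using the slack $\rho$ to postpone decisions until a cluster has changed by a constant fraction is the idea of Balkanski et al. (2025). The smoothing follows Nesterov (2005).

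## 2. Problem Statement and Preliminaries

**Correlation clustering.** For a clustering $\mathcal C$ of a graph $G=(V,E)$, let $P(\mathcal C)$ be the set of pairs that share a cluster. The *disagreements* of $\mathcal C$ are the pairs in $E\triangle P(\mathcal C)$, and $\mathrm{cost}(\mathcal C)$ is their number. We write
$$\mathrm{sep}(\mathcal C,\mathcal C')=|P(\mathcal C)\setminus P(\mathcal C')|,\qquad d(\mathcal C,\mathcal C')=|P(\mathcal C)\triangle P(\mathcal C')|.$$
Note that $d(\mathcal C,\mathcal C')\le \mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal C')$. The cluster of $u$ is $\mathcal C(u)$. The neighborhood $N(u)$ includes $u$.

**Fairness.** A *quota system* consists of rationals $a_1,\dots,a_l\in(0,1]$ and a collection $T$ of *types*, which are the nonempty sets of colors that a node may have. The colors are *disjoint* if the types are exactly the $l$ single colors. Let $V_i$ be the set of nodes with color $i$, and let $a_{\min}=\min_i a_i$.

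A set $S$ is *balanced* if $|S\cap V_i|\le a_i|S|$ for all $i$. A clustering is *fair* if each cluster is balanced or a singleton. It is *$\rho$-fair* if this holds with $(1+\rho)a_i$ in place of $a_i$; we may assume $\rho\le1$. The quota system is fixed and admits a nonempty balanced set.

**Online arrival.** At time $t=1,\dots,n$, node $v_t$ arrives with its type and its edges to earlier nodes. The current graph is $G_t=(V^t,E_t)$. Its minimum cost is $\mathrm{opt}_t$ over all clusterings and $\mathrm{opt}^{fair}_t\ge\mathrm{opt}_t$ over fair clusterings.

**Competitive ratio.** An algorithm with outputs $\mathcal C_1,\dots,\mathcal C_n$ is *$c$-competitive* if $\mathrm{cost}(\mathcal C_t)\le c\cdot\mathrm{opt}^{fair}_t$ for every input and every $t$. The benchmark is exactly fair even when the output is only $\rho$-fair.

**Recourse.** At each time the algorithm gives every node an id, and the clusters are the sets of nodes with equal ids. The *recourse* is the maximum, over nodes, of the number of times the node's id changes. One sequence of ids serves all nodes, as in Appendix B.1 of Balkanski et al. (2025).

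**Leverage.** Let $\varphi(X)$ be the size of a largest balanced subset of $X$. Disjoint unions of balanced sets are balanced, so $\varphi$ is superadditive.

The *leverage* $L$ is the least integer $L\ge2$ such that $\varphi(X)-\varphi(X-u)\le L$ for every finite set $X$ of nodes with types in $T$ and every $u\in X$. The *asymptotic leverage* $L_\infty\le L$ is the largest integer $r$ such that arbitrarily large balanced sets $Y$ have a node $u$ with $\varphi(Y-u)\le|Y|-r$.

**Lemma 1** *The leverage is finite. We have $L=L_\infty=q$ for proportional and for uniform quotas with parameter $q$, and also for two disjoint colors with $a_1=a_2=1-1/q$, where $q\ge2$ is an integer.*

Let $b(s)=s(s-1)/2$ for real $s\ge1$ and $b(s)=0$ for $s\le1$. This function is convex and nondecreasing. For a set function $\psi$, define the *penalty*
$$\pi_\psi(X)=b(|X|)-b(\psi(X)),\qquad \pi_\psi(\mathcal Q)=\sum_{X\in\mathcal Q}\pi_\psi(X).$$
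Thus $\pi_\varphi(X)$ counts the pairs lost when $X$ is trimmed to a largest balanced subset. We call $\psi$ *$\Lambda$-regular* if it is superadditive on disjoint sets, $0\le\psi(X)\le|X|$, and $0\le\psi(X+u)-\psi(X)\le\Lambda$. The function $\varphi$ is $L$-regular.

**Lemma 2** *If $\psi$ is $\Lambda$-regular with $\Lambda\ge2$, then any two clusterings of the same set satisfy*
$$\pi_\psi(\mathcal Q')-\pi_\psi(\mathcal Q)\le \mathrm{sep}(\mathcal Q',\mathcal Q)+(\Lambda-1)\,\mathrm{sep}(\mathcal Q,\mathcal Q').$$

**Lemma 3** *For every $\gamma\in(0,1)$ there are an $(L+\gamma)$-regular function $\varphi_\gamma$ and a constant $\beta$ such that $\varphi(X)\le\varphi_\gamma(X)\le\varphi(X)+\gamma|X|$, and such that $\pi=\pi_{\varphi_\gamma}$ satisfies*
$$|\pi(X+u+v)-\pi(X+u)-\pi(X+v)+\pi(X)|\le\beta$$
*for all $X$ and all distinct $u,v\notin X$.*

The three lemmas are proved in Appendix A. Both $\pi_\varphi$ and $\pi_{\varphi_\gamma}$ are nonnegative and vanish on fair clusterings.

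## 3. The Algorithm

Subsection 3.1 defines the objective of the guide, Subsection 3.2 gives the skeleton of the algorithm, and Subsection 3.3 describes its three subroutines.

### 3.1. The Guide Objective

Fix a small rational $\sigma\in(0,1/16]$. When the output is to be $\rho$-fair, we also require $\sigma\le\rho a_{\min}/12$. Let $\gamma=a_{\min}\sigma^2/(2L)$. The guide approximately minimizes
$$h_t(\mathcal Q)=w_+|E_t\setminus P(\mathcal Q)|+w_-|P(\mathcal Q)\setminus E_t|+\pi(\mathcal Q)$$
with the help of a *reference clustering* $\mathcal R_t$ of $G_t$. We use three settings. The function $\psi$ in the table is used in the analysis.

| Setting | $w_+$ | $w_-$ | $\pi$ | $\psi$ | $\mathcal R_t$ | Trimming rule |
|---|---|---|---|---|---|---|
| Exact | $L$ | $2$ | $0$ | $\varphi$ | minimizer of $h_t$ | exact |
| Slack | $1+\sigma$ | $L-1+2\sigma$ | $\pi_{\varphi_\gamma}$ | $\varphi_\gamma$ | minimizer of $h_t$ | relaxed |
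| Efficient | $1$ | $1$ | $0$ | $\varphi$ | $\alpha$-approximation of $\mathrm{opt}_t$ | either |

The exact trimming rule is used only for disjoint colors. Let $\beta$ be the constant of Lemma 3 in the Slack setting, and $0$ otherwise. The remaining constants are
$$w=w_++w_-,\qquad \delta=\frac{\sigma}{56w},\qquad \Gamma=\frac2\sigma\Big(w+\frac{4(w+\beta)}{\delta^2}\Big),\qquad M=\frac{864\,\Gamma}{\sigma\gamma^2}.$$

### 3.2. The Algorithm Skeleton

Every guide cluster has an id. Every node also has a private id, which is used for nothing else.

---
**Algorithm 1** GUIDE-AND-TRIM, at time $t$

1. Compute the guide $\mathcal Q_t$ and its ids with UPDATEGUIDE.
2. For each $X\in\mathcal Q_t$:
   - compute the *awake* set $A\subseteq X$ with WAKE;
   - compute the *kept* set $S\subseteq A$ with TRIM;
   - give the nodes of $S$ the id of $X$, and give the nodes of $X\setminus S$ their private ids.
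3. Output the resulting clustering $\mathcal C_t$.
---

### 3.3. The Subroutines

**UPDATEGUIDE** performs local search. For $v\in V^t$, let
$$\mathrm{Sim}_t(v)=\{u\in V^t:|N(u)\triangle N(v)|\le3\delta|N(v)|\},$$
with neighborhoods taken in $G_t$. Let $\mathcal Q\oplus S$ be obtained from $\mathcal Q$ by removing the nodes of $S$ from their clusters and making $S$ a cluster.

---
**Algorithm 2** UPDATEGUIDE

1. Add $v_t$ to a cluster of $\mathcal Q_{t-1}$ or as a new singleton, whichever minimizes $h_t$. Call the result $\mathcal Q_t^-$, and set $\mathcal Q\leftarrow\mathcal Q_t^-$.
2. While some $\mathcal Q'\in\{\mathcal R_t\}\cup\{\mathcal Q\oplus\mathrm{Sim}_t(v):v\in V^t\}$ has $h_t(\mathcal Q')+\frac\sigma2 d(\mathcal Q,\mathcal Q')<h_t(\mathcal Q)$, *switch* to it: $\mathcal Q\leftarrow\mathcal Q'$.
3. Set $\mathcal Q_t\leftarrow\mathcal Q$.
---

The loop ends because $h_t$ strictly decreases. The clusters of $\mathcal Q_t^-$ keep their ids from $\mathcal Q_{t-1}$, and a new singleton gets a fresh id. A cluster $X'\in\mathcal Q_t$ inherits the id of $X\in\mathcal Q_t^-$ if $|X\cap X'|>\frac12\max\{|X|,|X'|\}$, and otherwise gets a fresh id. This rule matches each cluster at most once.

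**WAKE** divides the life of each guide id into *phases*. Let $X_t$ be the cluster with that id in $\mathcal Q_t$. The first phase starts when the id first appears. A phase that starts at time $s$ has *scale* $m=|X_s|$, and it includes time $t$ as long as
$$\sum_{r=s+1}^{t}|X_r\triangle X_{r-1}|\le\gamma m .$$
At the first time this fails, a new phase starts, unless the id has disappeared. Throughout a phase, $(1-\gamma)m\le|X_t|\le(1+\gamma)m$.

A *stay* of a node is a maximal interval of times during which it belongs to the same phase of the same id. The scale of a stay is the scale of that phase. A stay of scale $m$ is *awake* if the scales of the node's earlier stays sum to at most $Mm$, and *asleep* otherwise. WAKE returns the nodes of $X$ whose current stay is awake. After the start of a phase, this set $A$ undergoes at most $\gamma m$ insertions and deletions until the phase ends.

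**TRIM** chooses its behavior once per phase.

---
**Algorithm 3** TRIM, during a phase of scale $m$

At the start of the phase, let $S_0$ be a largest balanced subset of $A$. If $|S_0|<\sigma m$, keep $S=\emptyset$ for the whole phase. Otherwise apply one of the following rules.

- **Relaxed rule.** If $|S_0|\ge(1-\sigma)m$, keep $S=A$ for the whole phase. If not, keep the nodes of $S_0$ that have not left $A$ since the phase started.
- **Exact rule.** Start with $S=S_0$ and process the updates of $A$ one at a time. After each update, set $S\leftarrow S\cap A$. Then, for each color, admit or evict nodes until $S$ has the color counts of a largest balanced subset of $A$. Evict only nodes that have not yet been evicted in this phase.
---

## 4. Analysis of the Recourse

The guarantees of this section hold however the guide evolves.

**Theorem 4** *Algorithm 1 has recourse at most $4+16M\ln n$. With the relaxed rule its output is $\rho$-fair. With the exact rule and disjoint colors its output is fair.*

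We bound the number of awake stays of a node, and then the number of id changes in each.

**Lemma 5** *Every node has at most $1+4M\ln n$ awake stays.*

**Lemma 6** *Under the relaxed rule, $|S\cap V_i|\le(1+\rho)a_i|S|$ for all $i$. For disjoint colors, the exact rule can always be carried out. Under either rule, a node enters $S$ at most twice during a stay.*

**Proof of Theorem 4.** Fairness follows from Lemma 6, since the exact rule keeps $S$ balanced. A node has its private id except while it is kept, and it is kept only during awake stays. By Lemma 6, each awake stay contains at most two intervals in which the node is kept. Each interval accounts for at most two id changes. Lemma 5 completes the proof. ∎

**Proof of Lemma 5.** Consider the sum of the scales of the node's stays so far. It is at least $1$ after the first stay and never exceeds $n^2$. Each later awake stay multiplies it by at least $1+1/M$. The claim follows from $\ln(1+1/M)\ge1/(2M)$. ∎

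**Proof of Lemma 6.** We may assume $|S_0|\ge\sigma m$.

*Relaxed rule.* If $|S_0|\ge(1-\sigma)m$, then $|S\triangle S_0|\le(\sigma+\gamma)m$. Otherwise $|S\triangle S_0|\le\gamma m$. In both cases $|S\triangle S_0|\le4\sigma|S_0|$. Since $4\sigma\le\rho a_i/3$,
$$|S\cap V_i|\le(a_i+4\sigma)|S_0|\le\frac{a_i+4\sigma}{1-4\sigma}|S|\le(1+\rho)a_i|S|.$$
A node enters $S$ at most once per stay.

*Exact rule.* The coordinatewise maximum of two balanced vectors of color counts is balanced, because its total is at least the total of each. Hence all largest balanced subsets of $A$ have the same count vector $y(A)$, and $y(A)$ is coordinatewise monotone in $A$. So an insertion causes no eviction, and a deletion causes at most $L$. The phase has at most $L\gamma m$ evictions, and $\varphi(A)\ge\sigma m-L\gamma m\ge\sigma m/2$ throughout.

Suppose that a node of color $i$ must be evicted, and let $y=y(A)$. Then $S\subseteq A$ has at least $y_i+1$ nodes of color $i$. By maximality, adding a node of color $i$ to $y$ violates a quota, and this can only be quota $i$. Therefore
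$$y_i+1>a_i(\varphi(A)+1)>a_{\min}\sigma m/2\ge L\gamma m .$$
So some node of color $i$ in $S$ has not been evicted in this phase, as required. Each node is evicted at most once per phase, so it enters $S$ at most twice per stay. ∎

## 5. Analysis of the Competitive Ratio

**Theorem 7** *Fix a quota system, $\epsilon>0$ and $\alpha\ge1$. For a small enough constant $\sigma$, Algorithm 1 is*

1. *$(L+1+\epsilon)$-competitive in the Exact setting (disjoint colors);*
2. *$(L-1+\epsilon)$-competitive in the Slack setting;*
3. *$((\alpha+1)L-1+\epsilon)$-competitive in the Efficient setting, where it uses polynomial time and one call to the $\alpha$-approximation per arrival.*

Let $\Phi_t$ be the sum of $d(\mathcal Q,\mathcal Q')$ over all switches up to and including time $t$. The proof rests on three lemmas, which hold for any choice of reference clusterings. They state that the guide changes little, that asleep nodes cost little, and that trimming costs about as much as the penalty.

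**Lemma 8** *For every $t$, we have $\Phi_t\le\Gamma\cdot\mathrm{opt}_t$.*

**Lemma 9** *For every $t$, the sum of $|\mathcal Q_t(v)|$ over the nodes $v$ that are asleep at time $t$ is at most $\sigma\cdot\mathrm{opt}_t$.*

**Lemma 10** *For every $t$,*
$$(1-4\sigma)\,\mathrm{cost}(\mathcal C_t)\le\mathrm{cost}(\mathcal Q_t)+\pi_\psi(\mathcal Q_t)+(L+1)\sigma\cdot\mathrm{opt}_t .$$

**Proof of Theorem 7.** Fix $t$ and drop it from the notation. Let $\mathcal F$ be an optimal fair clustering, and let $J=\mathrm{cost}(\mathcal Q)+\pi_\psi(\mathcal Q)$. By Lemma 10, it suffices to bound $J$ by $\mathrm{cost}(\mathcal F)$ times a factor that tends to $L+1$, $L-1$ or $(\alpha+1)L-1$, respectively, as $\sigma\to0$.

The guide does not switch to $\mathcal R$, and $d(\mathcal Q,\mathcal R)\le h(\mathcal Q)+h(\mathcal R)$. Hence
$$h(\mathcal Q)\le\frac{1+\sigma/2}{1-\sigma/2}\,h(\mathcal R)\le(1+2\sigma)\,h(\mathcal R).\tag{1}$$

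In the Slack setting, $\pi(\mathcal F)=0$ and $w_+\le w_-$, so (1) gives
$$J\le h(\mathcal Q)\le(1+2\sigma)h(\mathcal F)\le(1+2\sigma)(L-1+2\sigma)\,\mathrm{cost}(\mathcal F).$$

In the other two settings, Lemma 2 and $\pi_\varphi(\mathcal F)=0$ give
$$J\le J':=\mathrm{cost}(\mathcal Q)+\mathrm{sep}(\mathcal Q,\mathcal F)+(L-1)\,\mathrm{sep}(\mathcal F,\mathcal Q).$$
A pair on which $\mathcal Q$ and $\mathcal F$ agree contributes equally to $J'$, $\mathrm{cost}(\mathcal Q)$ and $\mathrm{cost}(\mathcal F)$. It contributes nothing to $h(\mathcal Q)-h(\mathcal F)$. The other pairs contribute as follows.

| Pair | Together in | $J'$ | $\mathrm{cost}(\mathcal Q)$ | $\mathrm{cost}(\mathcal F)$ | $h(\mathcal Q)-h(\mathcal F)$, Exact setting |
|---|---|---|---|---|---|
| edge | $\mathcal Q$ only | $1$ | $0$ | $1$ | $-L$ |
| edge | $\mathcal F$ only | $L$ | $1$ | $0$ | $L$ |
| non-edge | $\mathcal Q$ only | $2$ | $1$ | $0$ | $2$ |
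| non-edge | $\mathcal F$ only | $L-1$ | $0$ | $1$ | $-2$ |

In the Exact setting, the table, (1) and $h(\mathcal R)\le h(\mathcal F)\le L\,\mathrm{cost}(\mathcal F)$ give
$$J'\le(L+1)\,\mathrm{cost}(\mathcal F)+h(\mathcal Q)-h(\mathcal F)\le(L+1+2\sigma L)\,\mathrm{cost}(\mathcal F).$$
In the Efficient setting, the table and (1) give
$$J'\le L\,\mathrm{cost}(\mathcal Q)+(L-1)\,\mathrm{cost}(\mathcal F)\le(1+2\sigma)L\,\mathrm{cost}(\mathcal R)+(L-1)\,\mathrm{cost}(\mathcal F),$$
and $\mathrm{cost}(\mathcal R)\le\alpha\,\mathrm{cost}(\mathcal F)$. This bound is linear in $\mathrm{cost}(\mathcal R)$, so an expected approximation ratio gives an expected competitive ratio.

For the running time, Lemma 8 bounds the number of switches by $\Gamma n^2$, and each iteration examines at most $n+1$ candidates. A largest balanced subset is found by enumerating at most $(n+1)^{|T|}$ vectors of type counts. ∎

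### 5.1. Stability of the Guide

For two clusterings $\mathcal Q,\mathcal Q'$ of $G_t$, let $D(\mathcal Q,\mathcal Q')$ be the number of pairs in $P(\mathcal Q)\triangle P(\mathcal Q')$ that are disagreements of $\mathcal Q'$. In all three settings,
$$h_t(\mathcal Q')-h_t(\mathcal Q)\le-\sigma\,d(\mathcal Q,\mathcal Q')+w\,D(\mathcal Q,\mathcal Q').\tag{2}$$
To see this, note that
$$\pi(\mathcal Q')-\pi(\mathcal Q)\le(w_+-\sigma)\,\mathrm{sep}(\mathcal Q',\mathcal Q)+(w_--\sigma)\,\mathrm{sep}(\mathcal Q,\mathcal Q').$$
This is trivial when $\pi=0$, and follows from Lemma 2 in the Slack setting. Now add the change in the first two terms of $h_t$. A newly joined edge or newly separated non-edge contributes $-\sigma$ in total. Every other changed pair contributes $w-\sigma$. This proves (2).

Let $K\subseteq V^t$ be nonempty. A node $u\in V^t$ is *exceptional* for $K$ in $G_t$ if either

- $u\in K$ and $|N(u)\triangle K|>\delta|K|$, or
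- $u\notin K$ and $|N(u)\cap K|>\delta|K|$.

The guide recovers every set up to an error proportional to its number of exceptional nodes.

**Lemma 11** *Let $U$ be the set of exceptional nodes for $K$ in $G_t$. Some $X\in\mathcal Q_t\cup\{\emptyset\}$ satisfies $|X\triangle K|\le|U|/\delta$.*

**Proof** Let $j=|K|$. If $|U|\ge\delta j$, take $X=\emptyset$. Otherwise choose $v\in K\setminus U$, and let $S=\mathrm{Sim}_t(v)$ and $s=|S|$.

Each $u\in K\setminus U$ has $|N(u)\triangle N(v)|\le2\delta j\le3\delta|N(v)|$, so it lies in $S$. Each $u\in S$ has $|N(u)\triangle K|\le3\delta(1+\delta)j+\delta j\le5\delta j$. In particular, every node of $S\setminus K$ is exceptional. Thus $S\triangle K\subseteq U$ and $s\ge(1-\delta)j$. It follows that
$$|N(u)\triangle S|\le6\delta j\ \text{ for }u\in S,\qquad |N(u)\cap S|\le2\delta j\ \text{ for }u\notin S\cup U.\tag{3}$$

Let $X\in\mathcal Q_t$ minimize $r=|X\triangle S|$, and let $\mathcal Q'=\mathcal Q_t\oplus S$. Each $u\in S$ lies in $|\mathcal Q_t(u)\triangle S|\ge r$ changed pairs, so $d(\mathcal Q_t,\mathcal Q')\ge sr/2$.

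Every changed pair has an endpoint in $S$. It also has an endpoint in $X\triangle S$. Indeed, a newly joined pair lies in $S$ but not inside $X$. A newly separated pair either lies in $X$ and meets $X\setminus S$, or lies outside $X$ and meets $S\setminus X$.

We count the pairs in $D(\mathcal Q_t,\mathcal Q')$ at this endpoint. By (3), a node of $X\triangle S$ is counted at most $6\delta j\le7\delta s$ times, unless it belongs to $U\setminus S$. In that case it is counted at most $s$ times. Hence $D(\mathcal Q_t,\mathcal Q')\le s(7\delta r+|U|)$.

The guide did not switch to $\mathcal Q'$, so (2) gives
$$\frac\sigma2\cdot\frac{sr}2\le ws\,(7\delta r+|U|).$$
Since $\sigma=56w\delta$, this says $r\le|U|/(7\delta)$. Finally, $|X\triangle K|\le r+|U|\le|U|/\delta$. ∎

**Proof of Lemma 8.** Fix $t$ and an optimal unconstrained clustering $\mathcal O$ of $G_t$. For $s\le t$, let $\mathcal O^s$ be its restriction to $V^s$. We follow the potential $h_s(\mathcal Q)-h_s(\mathcal O^s)$, where $s$ is the current time and $\mathcal Q$ is the current guide. It starts at $0$. Each switch lowers it by more than $\frac\sigma2d(\mathcal Q,\mathcal Q')$. By (2), its final value is at least $-w\cdot\mathrm{opt}_t$.

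Consider the arrival of $v=v_s$, and let $N$ be its set of earlier neighbors. Adding $v$ to a possibly empty cluster $X\subseteq V^{s-1}$ changes the objective by
$$g(X)=w_+|N\setminus X|+w_-|X\setminus N|+\pi(X+v)-\pi(X).$$
By the choice of $\beta$, we have $|g(X)-g(X')|\le(w+\beta)|X\triangle X'|$.

Let $K_s=\mathcal O(v)\cap V^{s-1}$. The arrival changes the potential by
$$\min\{g(X):X\in\mathcal Q_{s-1}\cup\{\emptyset\}\}-g(K_s).$$
If $K_s=\emptyset$, this is at most $0$, and we set $U_s=\emptyset$. Otherwise, let $U_s$ be the set of exceptional nodes for $K_s$ in $G_{s-1}$. By Lemma 11, the change is at most $(w+\beta)|U_s|/\delta$.

It remains to sum $|U_s|$. For a node $u$ and a cluster $K\in\mathcal O$, let $e(u,K)$ count the disagreements of $\mathcal O$ that contain $u$ and have an endpoint in $K$. If $v_s\in K$ and $u\in U_s$, then $e(u,K)>\delta|K_s|$. As $v_s$ ranges over $K$, the sizes $|K_s|$ are distinct, so this happens at most $e(u,K)/\delta$ times. Therefore
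$$\sum_{s\le t}|U_s|\le\frac1\delta\sum_{u,K}e(u,K)\le\frac4\delta\,\mathrm{opt}_t .$$
Altogether, $\frac\sigma2\Phi_t\le\big(w+4(w+\beta)/\delta^2\big)\mathrm{opt}_t$. ∎

### 5.2. The Cost of Sleeping and Trimming

**Proof of Lemma 9.** A node $v\in V^{s-1}$ *moves* at time $s$ if its guide ids in $\mathcal Q_{s-1}$ and $\mathcal Q_s$ differ. The *weight* of the move is $|\mathcal Q_{s-1}(v)|$. By the rule for inheriting ids, this weight is at most $2|\mathcal Q_s^-(v)\triangle\mathcal Q_s(v)|$. The sum of $|\mathcal Q_s^-(v)\triangle\mathcal Q_s(v)|$ over all $v$ is $2d(\mathcal Q_s^-,\mathcal Q_s)$. So the moves up to time $t$ have total weight $W\le4\Phi_t$.

Let $m_1,\dots,m_r$ be the scales of the stays of $v$ up to time $t$. Call stay $i<r$ *costly* if $m_{i+1}<(1+\gamma/2)m_i$, and let $c(v)$ be the total scale of the costly stays. A stay $i<r$ that is not costly satisfies $m_i\le\frac2\gamma(m_{i+1}-m_i)$. A costly stay satisfies the same inequality after adding $\frac3\gamma m_i$ to the right side. If $v$ is asleep at time $t$, summing gives
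$$Mm_r<\sum_{i<r}m_i\le\frac2\gamma m_r+\frac3\gamma c(v).$$
Since $M\ge4/\gamma$, we obtain
$$|\mathcal Q_t(v)|\le2m_r\le\frac{12\,c(v)}{\gamma M}.\tag{4}$$

We now charge costly stays to moves. If a stay of scale $m$ ends because the node moves, that move has weight at least $m/2$. These stays have total scale at most $2W$.

Any other costly stay ends because a phase of scale $m$ is followed by a phase of the same id with scale below $(1+\gamma/2)m$. Between the starts of these two phases, the cluster had more than $\gamma m$ insertions and deletions, and it grew by less than $\gamma m/2$. So it had more than $\gamma m/4$ deletions. Each of them is a move of weight at least $m/2$, and no move is counted in this way for two phases. At most $2m$ stays end with the phase. Their total scale is at most $2m^2$, which is at most $16/\gamma$ times the weight of these moves.

Hence $\sum_vc(v)\le(2+16/\gamma)W\le72\Phi_t/\gamma$. By (4) and Lemma 8, the sum in the statement is at most $864\,\Phi_t/(\gamma^2M)\le\sigma\cdot\mathrm{opt}_t$. ∎

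**Proof of Lemma 10.** Consider $X\in\mathcal Q_t$ with awake set $A$ and kept set $S$, in a phase of scale $m$. Write $x=|X|$, $s=|S|$ and $p=\psi(A)$. We claim that
$$p-s\le4\sigma(x-s).\tag{5}$$
First note that $p\le\varphi(A)+\gamma|A|\le|S_0|+(L+2)\gamma m\le|S_0|+\sigma^2m$. There are three cases.

- If $|S_0|<\sigma m$, then $s=0$ and $p\le2\sigma m\le4\sigma x$.
- If the exact rule applies, then $s=\varphi(A)=p$. If the relaxed rule keeps all of $A$, then $s=|A|\ge p$.
- Otherwise $|S_0|-\gamma m\le s\le|S_0|<(1-\sigma)m$. Then $p-s\le2\sigma^2m$ and $x-s\ge\sigma m/2$.

This proves (5). By convexity and monotonicity of $b$, it implies $b(p)\le(1-4\sigma)b(s)+4\sigma b(x)$. Therefore
$$(1-4\sigma)\big(b(x)-b(s)\big)\le b(x)-b(p)\le\pi_\psi(X)+(L+1)\,|X\setminus A|\,x .$$
The last step uses $\psi(X)-\psi(A)\le(L+1)|X\setminus A|$ and the fact that $b$ has slope at most $x$ on $[0,x]$.

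Trimming separates $b(x)-b(s)$ pairs of $X$, and each raises the cost by at most one. Summing over $X$ and applying Lemma 9 finishes the proof. ∎

## 6. Lower Bounds

Each input in this section is fixed in advance, and the bounds hold for every sequence of ids with the stated guarantees. Padding with isolated nodes extends them to all large $n$.

**Theorem 12** *For proportional or uniform quotas with parameter $q$ and any constant $1\le c<q+1$, every fair $c$-competitive algorithm has recourse $\Omega(n)$.*

**Theorem 13** *For any quota system and any constant $1\le c<L_\infty-1$, there is $\rho>0$ such that every $\rho$-fair $c$-competitive algorithm has recourse $\Omega(n)$.*

**Proposition 14** *For any quota system and any constant $c\ge1$, every $c$-competitive algorithm has recourse $\Omega(\log n)$, whether or not its output is fair.*

Recomputing an optimal fair clustering at each step has recourse at most $n$. Together with Lemma 1 and Theorems 4 and 7, these statements therefore prove the theorem of Section 1. They also show that the threshold for $\rho$-fairness is $L-1$ whenever $L=L_\infty$. For example, it is $4$ for two disjoint groups that are each capped at 80%.

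We use the following observation.

$(\ast)$ *If $X$ is a clique and a clustering costs at most $2c|X|$, then some cluster contains all but at most $4c$ nodes of $X$.*

Indeed, if every cluster misses at least $r$ nodes of $X$, then at least $r|X|/2$ edges are cut. We call the cluster in $(\ast)$ the *main cluster*.

**Proof of Theorem 12.** The uniform case reduces to the proportional case by using only $q$ colors. Let $p=2/(q+2)$, so that
$$q-1+p=(q+1)(1-p),\qquad 2-p=(q+1)p .$$
Choose $\xi\in(0,1)$ with $c(1-p+\xi)<(q+1)(1-p)$, and let $m$ be a large multiple of $q(q+2)$.

The input starts with a balanced clique $X$ of size $m$, and a node $u$ of color $1$ that is adjacent to exactly $pm$ nodes of $X$. Then come $R=\lfloor\xi m/q\rfloor$ rounds. Each round adds a balanced set of $q$ nodes to the clique $X$. None of them is adjacent to $u$, and the last one has color $1$. We examine two moments of each round. At both, $(\ast)$ applies. The main cluster $C$ is balanced, so its size is a multiple of $q$.

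*Before the last node of the round.* Here $X+u$ is balanced, so $\mathrm{opt}^{fair}\le(1-p+\xi)m$. Suppose $u\notin C$. Since $|X|\equiv-1\pmod q$, at least $q-1$ nodes of $X$ lie outside $C$. Their edges to $C$ and the edges of $u$ to $C$ are cut. The cost is then at least
$$(q-1+p)m-O(1)=(q+1)(1-p)m-O(1),$$
which is too large. So $u\in C$.

*After the last node of the round.* Here $X$ is balanced, so $\mathrm{opt}^{fair}\le pm$. Suppose $u\in C$. By divisibility, some node of $X$ lies outside $C$. Its cut edges and the non-edges of $u$ inside $C$ cost at least
$$(2-p)m-O(1)=(q+1)pm-O(1),$$
which is too large. So $u\notin C$.

At least $m/2$ of the first $m$ nodes are in the main cluster at both moments. In each round, either $u$ changes its id or all of these nodes do. Hence some node changes its id at least $R/4$ times, while $n\le2m+1$. ∎

**Proof of Theorem 13.** Let $r=L_\infty$. There are finitely many types, so there is a type $\tau$ for which arbitrarily large balanced sets $Y$ satisfy $\varphi(Y-y)\le|Y|-r$ for a node $y\in Y$ of type $\tau$. We make three choices, in this order.

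1. Fix a balanced set $Z$ with $z\ge r$ nodes, one of which has type $\tau$.
2. Fix $Y$ as above, with $m=|Y|-1$ large in terms of $c$, $r$ and $z$.
3. Choose $\rho>0$ so that every set of at most $m$ nodes that meets the relaxed quotas is balanced. This is possible because there are finitely many vectors of type counts of this size.

The input is a disjoint union of cliques, the first of which is $Z$. Each round starts a new clique. It first presents $m$ nodes with the types of $Y-y$, which we call $X$. It then completes the clique so that it has the types of $r$ copies of $Y$. At the end of a round $\mathrm{opt}^{fair}=0$, so $Z$ is a cluster.

Consider the moment when $X$ has just arrived. Adding a node of type $\tau$ from $Z$ to $X$, and splitting the rest of $Z$ into singletons, shows that $\mathrm{opt}^{fair}\le m+z^2$. For large $m$, the algorithm's cost is therefore at most
$$c(m+z^2)<(r-1)(m-4c).\tag{6}$$
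Let $C$ be the main cluster of $X$. Each node of $C\setminus X$ has at least $m-4c$ non-neighbors in $C\cap X$, so $|C\setminus X|<r$. In particular, $C$ does not contain all of $Z$. It also contains no node from an earlier round, since that node would be separated from at least $rm$ neighbors.

Suppose that $Z$ lies within one cluster. Then $C\subseteq X$, so $C$ is balanced and $|C|\le m+1-r$. At least $r-1$ nodes of $X$ are then cut from $C$, which contradicts (6).

Thus $Z$ is split and reunited in every round, and each time one of its $z$ nodes changes id. A round has constant length, so the recourse is $\Omega(n)$. ∎

**Proof of Proposition 14.** This is a fair version of the logarithmic lower bound of Cohen-Addad et al. (2022). Let $Z$ be a balanced clique with $z\ge1$ nodes. Let $X$ and $Y$ be cliques that are completely joined to $Z$ and have no edges between them. Both start with the types of $Z$ and grow by copies of these types. They take turns growing until they are more than $cz$ times as large as the other. There are $\Omega(\log n)$ turns.

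At the end of a turn of $X$, we have $\mathrm{opt}^{fair}\le z|Y|$, so the cost is less than $|X|$. Hence the clique $X\cup Z$ lies in one cluster, and that cluster contains no node of $Y$. The symmetric statement holds after a turn of $Y$. A node of $Z$ and an initial node of $X$ are therefore alternately together and apart, so one of them changes its id $\Omega(\log n)$ times. ∎

## Appendix A. Structural Properties of Balanced Sets

We identify a set of nodes with its vector $x\in\mathbb Z_{\ge0}^T$ of type counts, and write $|x|$ for the sum of its coordinates. The real vectors $y\ge0$ that satisfy the quotas form a rational polyhedral cone $\mathcal K$. For real $x\ge0$, let
$$\bar\varphi(x)=\max\{|y|:y\in\mathcal K,\ y\le x\}.$$
By linear programming duality, $\bar\varphi$ is the minimum of finitely many linear functions.

The cone $\mathcal K$ is generated by finitely many integer vectors. Let $\kappa$ be the sum of their sizes. Writing an optimal $y$ as a nonnegative combination of the generators and rounding the coefficients down gives, for integer $x$,
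$$\bar\varphi(x)-\kappa\le\varphi(x)\le\bar\varphi(x).\tag{7}$$

**Proof of Lemma 1.** The function $\bar\varphi$ is Lipschitz, so (7) shows that $L$ is finite. To prove $L\le q$, it suffices to show $\varphi(Y-u)\ge|Y|-q$ for balanced $Y$, and to apply this to a largest balanced subset of $X$.

*Proportional quotas.* The quotas sum to one, so they are all tight in a balanced set. The balanced vectors are thus the integer multiples of $(p_1,\dots,p_l)$, and $\varphi(x)=q\min_i\lfloor x_i/p_i\rfloor$. Hence $L=L_\infty=q$.

*Uniform quotas.* List a nonempty balanced set $Y$ by color, and deal it cyclically into $\lfloor|Y|/q\rfloor$ groups. Each group has at least $q$ nodes and no repeated color, so it is balanced. After deleting $u$, its group either remains balanced or had exactly $q$ nodes and can be discarded. Thus $L\le q$. Using only $q$ colors shows $L_\infty\ge q$.

*Two colors with quotas $1-1/q$.* A vector is balanced exactly when $x_1\le(q-1)x_2$ and $x_2\le(q-1)x_1$. After deleting a node, say of color $2$, the vector $(\min\{x_1,(q-1)(x_2-1)\},\,x_2-1)$ is balanced. It misses at most $q$ nodes. When $x_1=(q-1)x_2$, a loss of $q$ is unavoidable. ∎

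**Proof of Lemma 2.** Let $Y$ and $Z$ be disjoint, with sizes $y\ge z\ge1$. Then
$$\pi_\psi(Y\cup Z)-\pi_\psi(Y)-\pi_\psi(Z)=yz-I,\qquad I=b(\psi(Y\cup Z))-b(\psi(Y))-b(\psi(Z)).$$
The function $b$ is nondecreasing, and it is superadditive on nonnegative reals. Since $\psi$ is superadditive, $I\ge0$.

For an upper bound on $I$, let $p=\psi(Y\cup Z)\le y+z$. Then $\psi(Y)\ge p-\Lambda z$. Using the convexity of $b$ twice, the second time together with $\Lambda\ge2$,
$$I\le b(p)-b(p-\Lambda z)\le b(y+z)-b(y+z-\Lambda z)\le\frac\Lambda2\big(b(y+z)-b(y-z)\big).$$
The right side equals $\frac\Lambda2(2yz-z)\le\Lambda yz$.

So merging two clusters raises the penalty by at most $1$ per joined pair. Splitting a cluster in two raises it by at most $\Lambda-1$ per separated pair. Now pass from $\mathcal Q$ to the common refinement of $\mathcal Q$ and $\mathcal Q'$ by splits, and from there to $\mathcal Q'$ by merges. The splits separate $\mathrm{sep}(\mathcal Q,\mathcal Q')$ pairs, and the merges join $\mathrm{sep}(\mathcal Q',\mathcal Q)$ pairs. ∎

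**Proof of Lemma 3.** By (7), $\bar\varphi(x)=\lim_{k\to\infty}\varphi(kx)/k$ for integer $x$. Hence
$$0\le\bar\varphi(x+z)-\bar\varphi(x)\le L|z|$$
for integer $x,z\ge0$, and then for real $x,z\ge0$ by homogeneity and continuity. Write $\bar\varphi$ as the minimum of an inclusion-minimal family of linear functions. Each of them equals $\bar\varphi$ on a nonempty open set, so its coefficients lie in $[0,L]$.

Let $H\subseteq[0,L]^T$ be the convex hull of these coefficient vectors and the all-ones vector $\mathbf 1$. Since $\bar\varphi(x)\le|x|$, we have $\bar\varphi(x)=\min_{p\in H}\langle p,x\rangle$. Set $\nu=\gamma/(2|T|L^2)$, and define
$$f(x)=\min_{p\in H}\Big\{\langle p,x\rangle+\nu|x|\,\|p-\mathbf 1\|_2^2\Big\},\qquad \varphi_\gamma(x)=\min\{f(x),\ \varphi(x)+\gamma|x|\}.$$

*Regularity.* The function $f$ is a minimum of linear functions with coefficients in $[0,L+\gamma/2]$. So it is superadditive, and its unit increments lie in that interval. Moreover,
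$$\bar\varphi(x)\le f(x)\le\min\{|x|,\ \bar\varphi(x)+\gamma|x|/2\},$$
where the bound $|x|$ comes from $p=\mathbf 1$. The function $\varphi(x)+\gamma|x|$ is also superadditive, with unit increments in $[0,L+\gamma]$. Both properties pass to a minimum. Thus $\varphi_\gamma$ is $(L+\gamma)$-regular and lies between $\varphi(x)$ and $\varphi(x)+\gamma|x|$.

*Second differences.* By (7), $\varphi_\gamma(x)=f(x)$ whenever $|x|\ge2\kappa/\gamma$. Only finitely many integer vectors are smaller. So it suffices to bound the second differences of $b(|x|)-b(f(x))$ for $x\ne0$. Those of $b(|x|)$ equal $1$.

For $x\ne0$, the minimizer $p(x)$ in the definition of $f$ is the Euclidean projection of $\mathbf 1-x/(2\nu|x|)$ onto $H$. Let
$$c(x)=p(x)+\nu\|p(x)-\mathbf 1\|_2^2\,\mathbf 1$$
be the coefficient vector of the linear function that attains $f(x)$. Projection onto a convex set is $1$-Lipschitz and $H$ is bounded. Hence $\|c(x+e)-c(x)\|=O(1/|x|)$ for every coordinate vector $e$. By minimality,
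$$\langle c(x+e),e\rangle\le f(x+e)-f(x)\le\langle c(x),e\rangle .$$
Applying this at $x$ and at $x+e'$, for a coordinate vector $e'$, gives
$$\Delta:=f(x+e+e')-f(x+e)-f(x+e')+f(x)=O(1/|x|).$$
Let $i=f(x+e)-f(x)$ and $i'=f(x+e')-f(x)$. The corresponding second difference of $f^2$ equals
$$2ii'+2\Delta\,(f(x)+i+i')+\Delta^2,$$
which is $O(1)$ because $f(x)\le|x|$. Finally, $b(s)-s^2/2$ is $1$-Lipschitz on $s\ge0$. So the second differences of $b(f)$ and of $f^2/2$ differ by at most $2(L+1)$. ∎
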